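# A short proof of the sharp causal bounds for binary indirect experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When assignment, treatment, and response are binary, an experiment with randomized encouragement confines the average causal effect to the Balke–Pearl interval, provided that assignment affects the response only through the treatment. This paper gives a short, self-contained proof that the interval is valid and that each of its points is attainable whenever the data fit the model. We build a $2\times2$ table of compliance types for each treatment. The two tables have the same margins, so their difference is described by one number. The bounds force that number to change sign, and where it vanishes we read off the required model. The first step of the proof also gives the instrumental inequality for arbitrary discrete variables.

## 1. Introduction

A trial in which subjects may disregard their assignment seldom determines the effect of the treatment, but it does restrict that effect. The central result reported by Pearl [10, Eqs. (6)–(7)], obtained with Balke [1,2], gives the narrowest such restriction for binary variables. The hard part is sharpness: one must produce populations that generate the observed data and attain the bounds. Earlier proofs are mainly of three kinds.

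(1) *Polyhedral analysis.* Balke and Pearl solve a linear program over sixteen types of subject by enumerating the vertices of its dual. Dawid [4] also uses a polytope computation. Boushehrian et al. [3] classify the dual vertices analytically for finitely many response values.

(2) *Elimination of variables.* Richardson and Robins [12,13] give a proof by hand, for any finite number of assignment arms. They first characterize the joint distribution of the responses to the two treatments, and then project onto its margins. Each stage compares four lower bounds with four upper bounds. The first stage can be replaced by Strassen's theorem, as in Song et al. [15].

(3) *Stratification by compliance type.* Richardson and Robins [11] index the distributions of compliance types by one parameter, determine its range, and describe the responses available at each value. Kitagawa [8] treats general responses, constructing response densities for the four types in several cases that depend on the data.

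The third approach is the closest to ours, and we borrow its strata. Our simplification is that the distribution of types need never be computed. We write the bounds in terms of the slack in the instrumental inequality. In that form they state that a certain affine function is nonpositive at one corner of a box and nonnegative at the opposite corner. Any zero of the function is a model.

The theorems below are known, and the contribution is the proof. It uses no outside result beyond the intermediate value theorem for an affine function.

## 2. Problem statement

Let $Z\in\{z_0,z_1\}$ be the assignment, $D\in\{d_0,d_1\}$ the treatment received, and $Y\in\{y_0,y_1\}$ the response. A bar denotes the other value of a binary variable. We will say explicitly when larger ranges are allowed.

The *data* are the distributions $P(y,d|z)$. A *model* for the data consists of a latent variable $U$, with arbitrary range, and conditional distributions $P(d|z,u)$ and $P(y|d,u)$ such that

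$$P(y,d|z)=E\big[P(y|d,U)\,P(d|z,U)\big].\tag{1}$$

This expresses the two assumptions of [10]: $Z$ is independent of $U$, and $Z$ acts on $Y$ only through $D$.¹ The quantities of interest are

$$q_{yd}=E[P(y|d,U)],\qquad \theta_d=q_{y_1d},\qquad \alpha=\theta_{d_1}-\theta_{d_0}.\tag{2}$$

Thus $q_{yd}$ is the probability of response $y$ if everyone receives $d$, and $\alpha$ is the average causal effect. We seek all the values that these quantities take in models for the given data.

¹ Requiring $D$ and $Y$ to be deterministic functions of $(Z,U)$ and $(D,U)$ changes nothing, since independent randomizing variables can be appended to $U$.

## 3. Summary of results

The bounds of [10] are

$$\begin{aligned}
L(d)&=\max_{z\ne z'}\ \max\big\{P(y_1,d|z),\ \ P(y_1|z)-P(y_1,\bar d|z')-P(y_0,d|z')\big\},\\
H(d)&=\min_{z\ne z'}\ \min\big\{1-P(y_0,d|z),\ \ P(y_1|z)+P(y_0,\bar d|z')+P(y_1,d|z')\big\}.
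\end{aligned}\tag{3}$$

We write $H(d)$ for the upper bound in order to reserve $U$ for the latent variable.

**Theorem 1 (sharp bounds).** *Let $Z$, $D$, and $Y$ be binary. A pair $(\theta_{d_0},\theta_{d_1})$ occurs in a model for the data if and only if $L(d)\le\theta_d\le H(d)$ for both $d$. Consequently, if the data have a model, the possible values of $\alpha$ are exactly those satisfying*

$$L(d_1)-H(d_0)\le\alpha\le H(d_1)-L(d_0).\tag{4}$$

The proof works with a more compact form of these inequalities. Put

$$a_{yd}=P(y,d|z_0),\qquad b_{yd}=P(y,d|z_1),\qquad s(d)=1-\sum_y\max(a_{yd},b_{yd}),\tag{5}$$

and let $x^+=\max(x,0)$. We call $s(d)$ the *slack* of treatment $d$.

**Theorem 2 (slack form).** *Let $Z$ and $D$ be binary and let $Y$ take finitely many values. For each $d$, let $(q_{yd})_y$ be a probability distribution. These two distributions occur together in a model for the data if and only if*

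$$q_{yd}\ge\max(a_{yd},b_{yd})\qquad\text{for all }y,d,\tag{6}$$

$$\sum_y\,(a_{yd}+b_{yd}-q_{yd})^+\le s(\bar d)\qquad\text{for both }d.\tag{7}$$

This is another description, for finite $Y$, of the region found by Kitagawa [8], whose integrated envelope is $1-s(d)$. For binary $Y$, the two conditions reduce to

$$q_{yd}\ge\max\big\{a_{yd},\ b_{yd},\ a_{yd}+b_{yd}-s(\bar d)\big\}\qquad\text{for all }y,d,\tag{8}$$

which is the condition of Theorem 1.

Both sides of Eq. (7) concern the subjects who would take $d$ under either assignment. The left side is the smallest share of such subjects that the responses to $d$ allow. The right side is the largest share that the responses to $\bar d$ allow. Appendix A proves both theorems by making this reading exact.

## 4. Example: Dr. Pearson's schools revisited

In the school experiment of [10, Section 5], half the students in each arm switch schools. The nonzero probabilities are

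$$P(y_0,d_0|z_0)=P(y_0,d_1|z_0)=P(y_0,d_0|z_1)=P(y_1,d_1|z_1)=\tfrac12.$$

Eq. (6) gives $q_{yd_1}\ge\frac12$ for both $y$, so $\theta_{d_1}=\frac12$. Since $s(d_1)=0$, Eq. (8) gives $q_{y_0d_0}\ge\frac12+\frac12-0$, so $\theta_{d_0}=0$. Hence $\alpha=\frac12$ exactly.

In words, zero slack leaves no room for students who would attend school $d_0$ under both assignments. The two arms therefore reveal complementary halves of the population in that school, and both halves fail.

## 5. When does a model exist?

The slacks also determine whether a two-arm, two-treatment study is consistent with Eq. (1).

**Theorem 3 (instrumental inequality).** *If $Z$, $D$, and $Y$ are discrete and the data have a model, then*

$$\sum_y\sup_z P(y,d|z)\le1\qquad\text{for every }d.\tag{9}$$

*If $Z$ and $D$ are binary and $Y$ takes finitely many values, the converse holds.*

The first assertion is the theorem of [10, Appendix B]. It is the first step of Appendix A, where we use Pearl's argument but keep an intermediate quantity that he bounds by one. The converse, which is also known [3,8], is deduced in Appendix B.

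## 6. Concluding remarks

The construction in Appendix A requires one comparison, made once for each treatment, and that comparison is the hypothesis (7) itself. It replaces the vertex enumeration of [1–3], the two rounds of sixteen comparisons in [13], and the explicit determination of compliance types in [8,11].

The proof also explains why $\theta_{d_0}$ and $\theta_{d_1}$ can be chosen independently, a fact noted by Dawid [4]. In [13] this emerges after all the inequalities involving both are checked to be redundant. Here the distribution $(q_{y\bar d})_y$ enters the comparison for $d$ only through its total mass, which is one.

Two further ideas deserve credit. The range of a cell in a table with fixed margins goes back to Fréchet [6]. Joining two distributions along a common $2\times2$ marginal is the device behind Fine's theorem on Bell inequalities [5]; see Guo [7] for the connection between such inequalities and these bounds.

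Appendix A is the whole proof of the main result. Appendix B recovers the other bounds of [10]. Appendix C shows that matching tables also gives a short proof of the extension to finitely many arms [12,13], so the saving does not come from restricting attention to two.

## Appendix A. Proof of the sharp bounds

We omit the subscripts of $a$, $b$, and $q$ when $(y,d)$ is understood.

### A.1. Necessity in Theorem 2

For any discrete variables, Eq. (1) gives $\sup_zP(y,d|z)\le E[P(y|d,U)\sup_zP(d|z,U)]$. Summing over $y$,

$$\sum_y\sup_zP(y,d|z)\le E\big[\sup_zP(d|z,U)\big].\tag{10}$$

The right side is at most one, which proves Eq. (9).

Now let $Z$ and $D$ be binary. Write $f=P(y|d,U)$ and $g_i=P(d|z_i,U)$, so that $a=E[fg_0]$, $b=E[fg_1]$, and $q=E[f]$. Eq. (6) follows from $g_i\le1$. Since $g_0+g_1-1\le\min(g_0,g_1)$, we also have $(a+b-q)^+\le E[f\min(g_0,g_1)]$. Summing over $y$ and applying Eq. (10) to $\bar d$ gives Eq. (7):

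$$\sum_y(a+b-q)^+\le E[\min(g_0,g_1)]=1-E\big[\max_zP(\bar d|z,U)\big]\le s(\bar d).$$

### A.2. Sufficiency in Theorem 2

Assume Eqs. (6) and (7). The latent variable will take four values $u=(u_0,u_1)$, where $u_i$ is the treatment chosen under assignment $z_i$.

*The tables.* For each $(y,d)$, choose a number $t=t_{yd}$ with

$$(a+b-q)^+\le t\le\min(a,b).\tag{11}$$

Eq. (6) makes this possible. Define weights $w_{yd}(u)$ by

$$\begin{array}{c|cc}
 & u_1=d & u_1=\bar d\\ \hline
u_0=d & t & a-t\\
u_0=\bar d & b-t & q-a-b+t
\end{array}\tag{12}$$

The entries are nonnegative. The first row sums to $a$, the first column to $b$, and the whole table to $q$.

Hence $\pi_d=\sum_yw_{yd}$ is a probability distribution under which $u_i=d$ has probability $P(d|z_i)$. As $D$ is binary, $\pi_{d_0}$ and $\pi_{d_1}$ have the same margins. Their difference $\pi_{d_1}-\pi_{d_0}$ therefore equals some number $\delta$ on both cells with $u_0=u_1$, and $-\delta$ on the other two.

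*The sign change.* Fix $d$. Put every $t_{yd}$ at the lower end of its interval (11), and every $t_{y\bar d}$ at the upper end. Then $w_{y\bar d}(d,d)=q_{y\bar d}-\max(a_{y\bar d},b_{y\bar d})$, so Eq. (7) reads

$$\pi_d(d,d)=\sum_y(a_{yd}+b_{yd}-q_{yd})^+\ \le\ s(\bar d)=\pi_{\bar d}(d,d).\tag{13}$$

Taking $d=d_1$ gives a choice of the $t$'s with $\delta\le0$. Taking $d=d_0$ gives a choice with $\delta\ge0$. The segment between these choices satisfies Eq. (11), and $\delta$ is affine along it. So at some point $\delta=0$, and there $\pi_{d_0}=\pi_{d_1}=:\pi$.

*The model.* Give $U$ the distribution $\pi$, discarding values of probability zero, on which all the weights vanish. Let a subject of type $u$ take treatment $u_i$ under assignment $z_i$, and set

$$P(y|d,u)=w_{yd}(u)/\pi(u).$$

These numbers sum to one over $y$ because $\pi_d=\pi$. The right side of Eq. (1) is the first row sum of table (12) when $z=z_0$, and the first column sum when $z=z_1$. These are $a$ and $b$, as required. Finally, $E[P(y|d,U)]$ is the total of the table, which is $q$. This proves Theorem 2. ∎

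### A.3. Binary responses

Let $Y$ be binary and assume Eq. (6). Summing it over $y$ shows that both slacks are nonnegative. Also, since the maximum of two nonnegative numbers is at most their sum,

$$\sum_y(a+b-q)=1-P(\bar d|z_0)-P(\bar d|z_1)\le s(\bar d).\tag{14}$$

Thus Eq. (7) holds automatically when neither or both of its terms are positive. It is therefore equivalent to requiring $a+b-q\le s(\bar d)$ for each $y$ separately. So Eqs. (6) and (7) together are equivalent to Eq. (8).

To expand Eq. (8), note that

$$a+b-s(\bar d)=\max_{z,z'}\big[a+b+P(y,\bar d|z)+P(\bar y,\bar d|z')-1\big].$$

A term with $z=z'$ equals $a+b-P(d|z)\le\max(a,b)$, so it adds nothing to Eq. (8). For $z\ne z'$, substitute $a+b=P(y,d|z)+P(y,d|z')$. The term becomes

$$P(y|z)-P(y,\bar d|z')-P(\bar y,d|z').$$

Hence Eq. (8) says $\theta_d\ge L(d)$ when $y=y_1$, and $1-\theta_d\ge1-H(d)$ when $y=y_0$. Any $\theta_d$ satisfying these inequalities lies in $[0,1]$, so Theorem 2 shows that the attainable pairs form exactly the stated rectangle. Taking the difference of the coordinates gives Eq. (4). This proves Theorem 1. ∎

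## Appendix B. Derivation of the remaining results

*The converse in Theorem 3.* Suppose both slacks are nonnegative, and fix $d$. If $\sum_y(a+b)\le1$, choose a distribution with $q\ge a+b$ for all $y$. The left side of Eq. (7) is then zero. Otherwise $\sum_y\max(a,b)\le1<\sum_y(a+b)$, so we can choose a distribution with $\max(a,b)\le q\le a+b$. Eq. (7) then becomes Eq. (14), which holds for every finite $Y$. In both cases Eq. (6) holds, and Theorem 2 supplies a model. ∎

In the rest of this appendix all three variables are binary.

*The natural bounds.* Keeping only the inequalities $q_{yd_i}\ge P(y,d_i|z_i)$ from Eq. (6) gives

$$P(y_1,d_1|z_1)+P(y_0,d_0|z_0)-1\le\alpha\le1-P(y_0,d_1|z_1)-P(y_1,d_0|z_0).$$

These are the bounds of Robins [14] and Manski [9], which appear as Eq. (5) of [10].

Suppose the data have a model without contrarians, that is, with $P(d_1|z_1,u)\ge P(d_1|z_0,u)$ for all $u$. Then Eq. (1) gives $a\le b$ for $d_1$ and $b\le a$ for $d_0$, so the inequalities just kept are all of Eq. (6). Given any distributions satisfying them, take $t=\min(a,b)$ throughout Section A.2. Both $\pi_d$ vanish on the contrarian type $(d_1,d_0)$, so $\delta=0$. The natural bounds are therefore attained by models without contrarians.

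*The effect on the treated.* Suppose $P(d_1)>0$, and let $\alpha^*=E[P(y_1|d_1,U)-P(y_1|d_0,U)\mid D=d_1]$. The difference $P(y_1|D,U)-P(y_1|d_0,U)$ vanishes when $D=d_0$. Taking its expectation gives

$$P(d_1)\,\alpha^*=P(y_1)-\theta_{d_0}.$$

Theorem 1 therefore gives the exact range of $\alpha^*$. With $\Delta=P(y_1|z_1)-P(y_1|z_0)$, the weaker bounds $P(y_1,d_0|z_0)\le\theta_{d_0}\le1-P(y_0,d_0|z_0)$ yield

$$P(z_1)\Delta-P(y_0,d_1|z_0)\le P(d_1)\,\alpha^*\le P(z_1)\Delta+P(y_1,d_1|z_0).$$

In particular, $\alpha^*=\Delta/P(d_1|z_1)$ when $P(d_1|z_0)=0$. These are Eqs. (8) and (9) of [10].

## Appendix C. More than two assignment arms

**Theorem 4 (Richardson and Robins [12,13]).** *For binary $D$ and $Y$, Theorem 1 remains true when $Z$ takes any finite number $K\ge2$ of values.*

**Proof.** Necessity follows by applying Theorem 1 to each pair of arms. For sufficiency we exchange the roles of assignment and treatment, and match one table for each arm.

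Put $m_z=P(y_1|z)$ and $r_d(z)=P(y_1,d|z)+P(y_0,\bar d|z)$, so that $r_{d_0}(z)+r_{d_1}(z)=1$. The hypotheses say that $q_{yd}\ge P(y,d|z)$ and

$$\big|\,2\theta_d-2m_z-2r_d(z')+1\,\big|\le1\qquad(z\ne z').\tag{15}$$

Let $v=(v_{d_0},v_{d_1})$ list a subject's responses to the two treatments. For each $(z,d)$, choose a nonnegative $2\times2$ table $T_{zd}(v)$ whose $v_d$-margin is $P(y,d|z)$ and whose $v_{\bar d}$-margin is $q_{y\bar d}-P(y,\bar d|z)$. Such tables exist, since both margins are nonnegative with total $P(d|z)$.

As in Eqs. (11)–(12), these tables form a segment. At one end an off-diagonal cell vanishes, and the off-diagonal mass is $|\theta_{\bar d}-m_z|$. At the other end a diagonal cell vanishes, and the diagonal mass is $|\theta_{\bar d}-r_{\bar d}(z)|$.

The distribution $\pi_z=\sum_dT_{zd}$ thus has margins $(q_{yd_0})_y$ and $(q_{yd_1})_y$. Its off-diagonal mass can be any point of the nonempty interval

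$$I_z=\Big[\sum_d|\theta_d-m_z|,\ \ 1-\sum_d|\theta_d-r_d(z)|\Big].$$

Write $\sigma=\theta_{d_0}+\theta_{d_1}$ and $\rho_z=r_{d_1}(z)-r_{d_0}(z)$. By the identity $|x|+|x'|=\max(|x+x'|,|x-x'|)$, the endpoints of $I_z$ are

$$\max\{|\alpha|,\ |\sigma-2m_z|\}\qquad\text{and}\qquad 1-\max\{|\sigma-1|,\ |\alpha-\rho_z|\}.$$

The first entry of each maximum does not depend on $z$, and every interval is nonempty. So, for $z\ne z'$, the left end of $I_z$ is at most the right end of $I_{z'}$ provided that

$$|\sigma-2m_z|+|\alpha-\rho_{z'}|\le1.$$

By the same identity, this is Eq. (15) for the two values of $d$.

The intervals therefore share a point, and we can make all the $\pi_z$ equal to one distribution $\pi$. Let $U=v$ have distribution $\pi$, let the response to $d$ be $v_d$, and set $P(d|z,v)=T_{zd}(v)/\pi(v)$ on the support of $\pi$. The prescribed margins give Eqs. (1) and (2). ∎
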